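\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{proposition}[Thm]{Proposition}
\newtheorem{problem}[Thm]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[Thm]{Remark}
\newtheorem{defin}[Thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\textnormal{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Argmin}{\operatorname{Argmin}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[The pivot functional]{The pivot functional: cycles of projections as minimizers, and bodies of revolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baillon, Combettes and Cominetti proved that no functional has as its minimizers the cycles of projections of every tuple of three or more convex sets. Censor and Reem went around this obstacle in two steps: they separated a pivot set from the remaining satellite sets, and they replaced cycles by best approximation tuples. We ask when the first step is enough. Given the satellites, is there a functional, which may depend on them, whose minimizers over every pivot set are exactly the pivot components of the cycles? We show that there is one whenever the satellites share an axis of revolution, for instance when they are two balls. Our main result is a converse in dimension at least three. For two disjoint satellites, under mild assumptions which involve no second derivatives, such a functional can exist only if the parts of the satellites which face each other are coaxial surfaces of revolution. For two disjoint real-analytic convex bodies it exists if and only if they are coaxial bodies of revolution. We also show that for two or more disjoint compact satellites, in any dimension at least two, it fails to exist on an open and dense set of configurations. This strengthens the Baillon--Combettes--Cominetti theorem in Euclidean spaces.
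\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}
\subsection{Background and contributions}
Let $\Omega_1,\ldots,\Omega_{m+1}$ be nonempty, closed and convex subsets of a Euclidean space $X$, and let $P_i$ be the orthogonal projection onto $\Omega_i$. A \emph{cycle} is a tuple $(a^1,\ldots,a^{m+1})$ such that $a^i=P_i(a^{i+1})$ for $i\leq m$ and $a^{m+1}=P_{m+1}(a^1)$. When one of the sets is bounded, the method of periodic projections converges to a cycle \cite{GPR}, so it is of interest to know whether cycles are optimal in any sense. For two sets they are: by the work of Cheney and Goldstein \cite{CG}, they are the best approximation pairs (BAPs), that is, the minimizers of $\|x-y\|$ over $\Omega_1\times\Omega_2$. For three or more sets and $\dim X\geq2$, Baillon, Combettes and Cominetti \cite[Theorem 2.3]{BCC} proved that there is no $\Psi:X^{m+1}\to\R$ whose minimizers over $\Omega_1\times\cdots\times\Omega_{m+1}$ are the cycles for every choice of the sets.

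Censor and Reem \cite{CR} recently proposed a way around this theorem. They call $C:=\Omega_{m+1}$ the \emph{pivot set} and $\Omega_1,\ldots,\Omega_m$ the \emph{satellite sets}. Given positive weights $\beta_i$ with sum 1, they minimize $\Phi:=\frac12\sum_{i=1}^m\beta_i\dist(\cdot,\Omega_i)^2$ over $C$, and they call a minimizer, together with its projections onto the satellites, a best approximation tuple (BAT). The functional $\Phi$ is built from the satellites alone, and for every pivot set $C$ it satisfies
\begin{equation}\label{eq:BAT}
\Argmin_C\Phi=\Fix\Big(P_C\circ\sum_{i=1}^m\beta_iP_i\Big);
\end{equation}
see \cite[Lemma 4.6]{CR} and \cite{CB}. Two things have changed here relative to \cite{BCC}. The functional may depend on all the sets but one, and its minimizers are no longer required to give cycles. We ask whether the second change is needed. In other words, for which satellites is there a functional $\Phi$ such that
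\begin{equation}\label{eq:Question}
\Argmin_C\Phi=\Fix(P_C\circ P_1\circ\cdots\circ P_m)\quad\text{for every pivot set }C\,?
\end{equation}
The right-hand side consists of the pivot components of the cycles, and we call such a $\Phi$ a \emph{pivot functional}. The theorem of \cite{BCC} does not decide this question for any tuple of satellites (see Subsection \ref{subsec:Comparison}), and we are not aware of any earlier discussion of it.

The answer turns out to depend on rotational symmetry. If the satellites have a common axis of revolution, then a pivot functional exists (Theorem \ref{thm:Existence}). Thus the 3-cycles formed by two fixed balls and an arbitrary third set do solve a minimization problem. Our main result is a converse for two disjoint satellites in dimension at least three, under mild assumptions. If a pivot functional exists, even just for distant pivot sets, then the parts of the satellites which face each other are symmetric about the line through their BAP (Theorem \ref{thm:Main}). For real-analytic bodies, and also for strongly convex and well separated ones, we obtain a complete answer to \eqref{eq:Question} (Theorem \ref{thm:Global}). For example, two disjoint ellipsoids admit a pivot functional if and only if they are coaxial ellipsoids of revolution. Finally, for all $m\geq2$ and all dimensions at least two, typical satellites admit no pivot functional (Theorem \ref{thm:Typical}). So the replacement of cycles in \cite{CR} cannot be avoided in general.

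The general tools which we use come from the theory of revealed preference. It is classical there that the existence of a utility function is tied to the absence of certain loops (Houthakker \cite{Houthakker}), that for smooth data the absence of small loops is an integrability condition (Ville; see Hurwicz and Richter \cite{HR}), and that the two-dimensional case is special (Rose \cite{Rose}). Versions for generalized monotone operators appear in Crouzeix and Rapcs\'ak \cite{CrR} and in De Pascale and Pegon \cite{DP}. Lemmas \ref{lem:Loops}--\ref{lem:Frobenius} below are adaptations of these ideas. The new part of the paper is the determination of what they imply for a composition of projections. We show that integrability forces the trajectories of a certain Lipschitz vector field to be planar, and that all the resulting planes contain one line.

\subsection{Paper layout}
Section \ref{sec:Prelim} fixes the notation. Section \ref{sec:Problem} contains the problem, the theorems and a comparison with \cite{BCC}. Section \ref{sec:Prep} collects general lemmas. The existence and nonexistence theorems are proved in Section \ref{sec:Existence}, and the rigidity theorems in Section \ref{sec:Rigidity}.

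\section{Preliminaries}\label{sec:Prelim}
Throughout the paper $X=\R^d$ with $d\geq2$, and $B[x,r]$ is the closed ball with center $x$ and radius $r$. A \emph{closed polygon} is a finite sequence $(z^j)_{j=1}^k$ whose indices are read modulo $k$. Let $S\subseteq X$ be nonempty, closed and convex. We use the following standard properties of the orthogonal projection $P_S$ (see \cite{BC}):
\begin{gather}
z=P_S(x)\iff z\in S\text{ and }\ip{x-z}{y-z}\leq0\text{ for all }y\in S,\label{eq:Kolmogorov}\\
\|P_S(x)-P_S(y)\|^2\leq\ip{P_S(x)-P_S(y)}{x-y}\quad\text{for all }x,y\in X,\label{eq:Firm}\\
\sum\nolimits_j\ip{P_S(z^j)}{z^{j+1}-z^j}\leq0\quad\text{for every closed polygon }(z^j).\label{eq:Cyclic}
\end{gather}
The last one holds because $P_S$ is the gradient of the convex function $\frac12\|\cdot\|^2-\frac12\dist(\cdot,S)^2$. Both $P_S$ and $\Id-P_S$ are nonexpansive, and $P_S(z+tn)=z$ whenever $t\geq0$ and $n$ is an outer normal to $S$ at $z$. A pair $(a,b)$ is a BAP relative to $(\Omega_1,\Omega_2)$ if and only if $a=P_1(b)$ and $b=P_2(a)$ \cite{CG}.

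The set $S$ is \emph{smooth} if it has exactly one outer unit normal at each boundary point. It is \emph{strongly convex with radius $\mu$} if $S\subseteq B[z-\mu n,\mu]$ whenever $n$ is an outer unit normal to $S$ at $z$.

For a line $\ell$, let $O(\ell)$ be the group of isometries of $X$ which fix every point of $\ell$. A set is \emph{$\ell$-symmetric} if it is invariant under $O(\ell)$. A map $G$ is \emph{$\ell$-symmetric} on such a set $W$ if $G(Rx)=RG(x)$ for all $x\in W$ and $R\in O(\ell)$. If $0\in\ell$, then the rotations about $\ell$ are the maps $\exp(K)$, where $K$ is skew-symmetric and vanishes on $\ell$. If $d\geq3$ and $E$ is a two-dimensional plane containing $\ell$, then every $R\in O(\ell)$ agrees on $E$ with such a rotation.

Finally, a locally Lipschitz function is differentiable almost everywhere (a.e.), and its gradient vanishes a.e.\ on each of its level sets \cite[Section 3.1]{EG}.

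\section{The pivot functional problem}\label{sec:Problem}
We state the problem in Subsection \ref{subsec:Formulation} and the results in Subsection \ref{subsec:Theorems}. In Subsection \ref{subsec:Comparison} we relate them to \cite{BCC}.

\subsection{Problem formulation}\label{subsec:Formulation}
Given nonempty, closed and convex satellites $\Omega_1,\ldots,\Omega_m$, put
\[
T:=P_1\circ\cdots\circ P_m,\qquad F:=\Id-T.
\]
A cycle relative to $(\Omega_1,\ldots,\Omega_m,C)$ is determined by its last component $x$, and $x$ is the last component of a cycle if and only if $x=P_C(T(x))$. By \eqref{eq:Kolmogorov},
\begin{equation}\label{eq:VI}
\Fix(P_C\circ T)=\{x\in C\,|\,\ip{F(x)}{y-x}\geq0\text{ for all }y\in C\}.
\end{equation}

\begin{defin}
Let $W\subseteq X$ be open. A function $\Phi:W\to\R$ is a \emph{pivot functional on $W$} if $\Argmin_C\Phi=\Fix(P_C\circ T)$ for every nonempty, closed and convex set $C\subseteq X$ which is contained in $W$. No regularity of $\Phi$ is assumed.
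\end{defin}

\begin{problem}\label{prob:Main}
Determine which satellites admit a pivot functional.
\end{problem}
For $m=1$ the function $\dist(\cdot,\Omega_1)$ is a pivot functional on $X$ \cite{CG}. The first case of interest is therefore $m=2$.

\subsection{The existence, rigidity and nonexistence theorems}\label{subsec:Theorems}

\begin{Thm}\label{thm:Existence}
For any $m$, a pivot functional exists on the open set $W$ in each of the following cases.
\begin{enumerate}[(a)]
\item For some line $\ell$, the set $W$ is $\ell$-symmetric and $T$ is $\ell$-symmetric on $W$. This holds with $W=X$ if all the satellites are $\ell$-symmetric.
\item $d=2$ and there is $e\neq0$ such that $\ip{F(x)}{e}\geq0$ for all $x\in W$. This holds if $W$ is an open half-plane disjoint from $\Omega_1$.
\end{enumerate}
\end{Thm}

For two satellites, define the \emph{facing region} $D$ and its distant parts $D_\rho$ by
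\[
D:=\{x\in X\,|\,\ip{x-P_2(x)}{P_2(x)-T(x)}<0\},\qquad D_\rho:=\{x\in D\,|\,\dist(x,\Omega_2)>\rho\}.
\]
Thus $x\in D$ when the path $x\to P_2(x)\to P_1(P_2(x))$ has an acute angle at $P_2(x)$. The sets $P_2(D)\subseteq\partial\Omega_2$ and $T(D)\subseteq\partial\Omega_1$ are the parts of the satellites which face each other. The next theorem is our main result.

\begin{Thm}\label{thm:Main}
Let $d\geq3$ and $m=2$. Suppose that $\Omega_1$ is smooth, that $\Omega_2$ is compact, that $\Omega_1\cap\Omega_2=\emptyset$, and that the BAP $(a^*,b^*)$ relative to $(\Omega_1,\Omega_2)$ is unique. Let $\ell$ be the line through $a^*$ and $b^*$. Then the following are equivalent:
\begin{enumerate}[(i)]
\item there is a pivot functional on $D$;
\item there is a pivot functional on $D_\rho$ for some $\rho\geq0$;
\item $D$ is $\ell$-symmetric, and $P_2$ and $T$ are $\ell$-symmetric on $D$.
\end{enumerate}
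In particular, each of these conditions implies that $P_2(D)$ and $T(D)$ are $\ell$-symmetric.
\end{Thm}

\begin{Thm}\label{thm:Global}
Under the assumptions of Theorem \ref{thm:Main}, the following hold.
\begin{enumerate}[(a)]
\item Suppose that both satellites are compact convex bodies bounded by real-analytic hypersurfaces. Then there is a pivot functional on $X$ if and only if $\Omega_1$ and $\Omega_2$ are $\ell$-symmetric.
\item Suppose that $\Omega_2$ is strongly convex with radius $\mu<\dist(\Omega_1,\Omega_2)$. Then there is a pivot functional on $X$ if and only if $\Omega_2$ and $P_1(\Omega_2)$ are $\ell$-symmetric.
\end{enumerate}
\end{Thm}

Let $\mathcal K$ be the set of $m$-tuples of pairwise disjoint, nonempty, compact and convex subsets of $X$, with the Hausdorff metric in each component. It is an open subset of a complete metric space, and hence a Baire space.

\begin{Thm}\label{thm:Typical}
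Let $m\geq2$.
\begin{enumerate}[(a)]
\item For every $d\geq2$, the tuples which admit no pivot functional on $X$ form an open and dense subset of $\mathcal K$.
\item For every $d\geq3$, the tuples in some dense $G_\delta$ subset of $\mathcal K$ admit no pivot functional on any nonempty open subset of $X\setminus\Omega_m$.
\end{enumerate}
\end{Thm}

\begin{remark}
\begin{enumerate}[(i)]
\item The BAP in Theorem \ref{thm:Main} is unique if one of the satellites is strictly convex, which is automatic for real-analytic bodies. The set $\Omega_2$ may have corners or an empty interior. If $\Omega_1$ is bounded and $\rho$ is large, then condition (ii) involves only pivot sets which are disjoint from both satellites, as in the convergence theorem of \cite{CR}.

\item Smoothness of $\Omega_1$, disjointness and uniqueness of the BAP cannot be dropped. If $\Omega_1$ is a singleton, then $T=P_1$. If $\Omega_2\subseteq\Omega_1$, then $T=P_2$. If $\Omega_1=\R^{d-1}\times(-\infty,0]$ and $\Omega_2=S\times[1,2]$, where $S\subset\R^{d-1}$ is compact and convex, then $T=P_{S\times\{0\}}$. In each case $T$ is a single projection, so a pivot functional exists without any symmetry.

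\item The implication (ii)$\Rightarrow$(iii) of Theorem \ref{thm:Main} fails in the plane. Let $\Omega_1=B[c^1,r_1]$, and let $\Omega_2$ be any compact convex set which is disjoint from $\Omega_1$ and contains a disc $B[c^2,r_2]$ with $r_2>r_1$. For $x\in D$ let $n$ be the unit vector in the direction of $x-P_2(x)$. Then
\[
\ip{c^2}{n}+r_2\leq\ip{P_2(x)}{n}<\ip{T(x)}{n}\leq\ip{c^1}{n}+r_1.
\]
Since $F(x)-\dist(x,\Omega_2)n$ is bounded, $\ip{F}{c^1-c^2}>0$ on $D_\rho$ for large $\rho$, and Theorem \ref{thm:Existence}(b) applies.
\end{enumerate}
\end{remark}

\subsection{A short comparison with Baillon, Combettes and Cominetti \cite{BCC}}\label{subsec:Comparison}
Problem \ref{prob:Main} is the problem of \cite{BCC} with all the sets but one frozen:

\begin{proposition}\label{prop:Multivariate}
The satellites admit a pivot functional on $X$ if and only if there is $\Psi:X^{m+1}\to\R$ whose minimizers over $\Omega_1\times\cdots\times\Omega_m\times C$ are, for every pivot set $C$, exactly the cycles.
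\end{proposition}
\begin{proof}
Put $A(x):=((P_i\circ\cdots\circ P_m)(x))_{i=1}^m$. If $\Phi$ is a pivot functional, then $\Psi(y,x):=\Phi(x)+\|y-A(x)\|$, $(y,x)\in X^m\times X$, is as required. Conversely, given $\Psi$, let $\Phi(x):=\Psi(A(x),x)$. The only cycle for the pivot set $\{x\}$ is $(A(x),x)$, so $\Phi(x)$ is the minimum of $\Psi(\cdot,x)$ over $\Omega_1\times\cdots\times\Omega_m$. Hence $x$ minimizes $\Phi$ over $C$ if and only if $(A(x),x)$ minimizes $\Psi$ over $\Omega_1\times\cdots\times\Omega_m\times C$, that is, if and only if $(A(x),x)$ is a cycle.
\end{proof}

Consequently, a single tuple of satellites without a pivot functional implies \cite[Theorem 2.3]{BCC} in $\R^d$, and Theorem \ref{thm:Typical} provides an open and dense set of such tuples. The argument of \cite{BCC} provides none. It compares configurations in which two different sets vary, and in each of these configurations all the sets but one are singletons. Singleton satellites always admit a pivot functional. On the other hand, \cite{BCC} also covers infinite-dimensional Hilbert spaces, which we do not consider.

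\section{Preparatory results}\label{sec:Prep}
Since $T$ is nonexpansive, $F$ is 2-Lipschitz and
\begin{equation}\label{eq:Monotone}
\ip{F(x)-F(y)}{x-y}\geq\tfrac12\|F(x)-F(y)\|^2\quad\text{for all }x,y\in X.
\end{equation}
Given an open set $W$, write $x\prec y$ if $[x,y]\subseteq W$ and $\ip{F(x)}{y-x}>0$. The set of such pairs $(x,y)$ is open. An \emph{ascending loop in $W$} is a closed polygon $(x^j)$ with $x^j\prec x^{j+1}$ for all $j$.

The first lemma is a relative of \cite[Theorem 4.6]{DP}, which deals with nonvanishing fields on the whole space. Predecessor sets and the Gaussian measure are used in \cite{DP} too. We give a proof because our field may vanish and because we need the exact set of minimizers.

\begin{Lem}\label{lem:Loops}
There is a pivot functional on $W$ if and only if there is no ascending loop in $W$.
\end{Lem}
\begin{proof}
Let $\Phi$ be a pivot functional and let $x\prec y$. By \eqref{eq:Monotone} also $\ip{F(y)}{y-x}>0$. Hence, for $C:=[x,y]$, the set \eqref{eq:VI} contains $x$ but not $y$. Thus $\Phi(x)<\Phi(y)$, and no ascending loop exists.

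Conversely, suppose that there is no ascending loop. For $x\in W$ let $L(x)$ be the open set of all $w$ for which there is a chain $w\prec\cdots\prec x$ of at least one step. Let $\Phi(x)$ be the standard Gaussian measure of $L(x)$.

If $x\prec y$, then $\Phi(x)<\Phi(y)$. Indeed, $L(x)\subseteq L(y)$. The open set $\{z\,|\,x\prec z\prec y\}$ contains $(x+y)/2$ by \eqref{eq:Monotone}, it lies in $L(y)$, and it misses $L(x)$ because there is no ascending loop.

Next we claim that if $[x,y]\subseteq W$ and $\ip{F(x)}{y-x}\geq0$, then $L(x)\subseteq L(y)$. If $F(x)=0$, then \eqref{eq:Monotone} gives $L(x)=\emptyset$. If $F(x)\neq0$, then \eqref{eq:Monotone} shows that $F(z)\neq0$ and $\ip{F(z)}{y-x}\geq0$ for all $z\in[x,y]$. After subdividing the segment we may therefore assume that $2\|y-x\|<\|F(x)\|$. For small $\varepsilon>0$ the point $x_\varepsilon:=x-\varepsilon F(x)$ satisfies
\[
\ip{F(x_\varepsilon)}{y-x_\varepsilon}\geq\varepsilon\|F(x)\|\big(\|F(x)\|-2\|y-x_\varepsilon\|\big)>0,
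\]
so $x_\varepsilon\prec y$. Any given $w\in L(x)$ belongs to $L(x_\varepsilon)$ for small $\varepsilon$, and hence to $L(y)$.

By the claim, every point of the set \eqref{eq:VI} minimizes $\Phi$ over $C$. If $x\in C$ is not in this set, then $\ip{F(x)}{y-x}<0$ for some $y\in C$. The points $z\in(x,y]$ close to $x$ then satisfy $z\prec x$, so $x$ is not a minimizer.
\end{proof}

The second lemma is Rose's two-commodity theorem \cite{Rose} in the form which we need.

\begin{Lem}\label{lem:Rose}
Let $(x^j)_{j=1}^k$ be a closed polygon in a Euclidean plane. Let $v^1,\ldots,v^k$ and $e\neq0$ be vectors in this plane such that $\ip{v^i-v^j}{x^i-x^j}\geq0$ and $\ip{v^j}{e}\geq0$ for all $i,j$. Then $\ip{v^j}{x^{j+1}-x^j}\leq0$ for some $j$.
\end{Lem}
\begin{proof}
Take a counterexample with $k$ minimal. Adding a small positive multiple of $e$ to all the $v^j$, we may assume that $\ip{v^j}{e}>0$ for all $j$. The monotonicity assumption gives $k\geq3$ and $\ip{v^{i+1}}{x^{i+1}-x^i}>0$ for all $i$. For $j\neq i+1$ the minimality of $k$ gives
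\[
\ip{v^i}{x^j-x^i}\leq0,\qquad\text{and hence}\qquad\ip{v^i}{x^{i+1}-x^j}>0.
\]
Order the $v^j$ by their angle in the half-plane $\ip{\cdot}{e}>0$, and shift the indices so that $v^2$ comes first. Then either $v^1$ is a nonnegative combination of $v^2,v^3$, or $v^3$ is a nonnegative combination of $v^1,v^2$. The first case is impossible, since $x^3-x^2$ has a positive inner product with $v^2$ and $v^3$ and a negative one with $v^1$. The second case is impossible, since $x^2-x^4$ has a nonnegative inner product with $v^1$ and $v^2$ and a negative one with $v^3$.
\end{proof}

The third lemma is a pointwise form of the classical integrability condition (compare \cite{HR}).

\begin{Lem}\label{lem:Frobenius}
\begin{enumerate}[(a)]
\item If a bilinear form $Q$ is not symmetric, then there is a closed polygon $(\xi^j)$ with $\sum_jQ(\xi^j,\xi^{j+1}-\xi^j)>0$.
\item Suppose that there is no ascending loop in $W$, that $T$ is differentiable at $x\in W$, and that $F(x)\neq0$. Then the form $\ip{T'(x)\xi}{\eta}$ is symmetric on $F(x)^\perp$.
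\end{enumerate}
\end{Lem}
\begin{proof}
(a) Choose $u,v$ with $Q(u,v)>Q(v,u)$ and put $\xi(\theta):=u\cos\theta+v\sin\theta$. Then $\int_0^{2\pi}Q(\xi,\xi')\,d\theta=\pi(Q(u,v)-Q(v,u))>0$, so a fine polygon inscribed in this ellipse is as required.

(b) Otherwise $Q(\xi,\eta):=\ip{F'(x)\xi}{\eta}$ is not symmetric on $F(x)^\perp$. Take a polygon in $F(x)^\perp$ as in (a), put $c_j:=Q(\xi^j,\xi^{j+1}-\xi^j)$, and let $c>0$ be the mean of the $c_j$. Choose numbers $s_j$, indexed cyclically, with $s_{j+1}-s_j=c-c_j$. The points
\[
x^j:=x+\varepsilon\xi^j+\varepsilon^2s_jF(x)/\|F(x)\|^2
\]
satisfy $\ip{F(x^j)}{x^{j+1}-x^j}=\varepsilon^2c+o(\varepsilon^2)$. For small $\varepsilon>0$ they form an ascending loop in $W$, a contradiction.
\end{proof}

The next lemma allows us to pass from almost every point to every trajectory.

\begin{Lem}\label{lem:Flow}
Let $U$ be an open subset of a $C^{1,1}$ hypersurface and let $Y$ be a locally Lipschitz tangent vector field on $U$. Let $G:U\to\R$ be locally Lipschitz and $\kappa:U\to\R$ continuous, with $\ip{\nabla G}{Y}\geq\kappa$ a.e. Then
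\[
G(y(s))-G(y(0))\geq\int_0^s\kappa(y(\tau))\,d\tau
\]
for every trajectory $y:[0,s]\to U$ of $Y$. In particular, a locally Lipschitz map whose derivative in the direction $Y$ vanishes a.e.\ is constant on every trajectory.
\end{Lem}
\begin{proof}
In graph charts $Y$ is locally Lipschitz. So it has a local flow consisting of locally bi-Lipschitz maps, and these preserve null sets. By Fubini's theorem, for a.e.\ starting point near $y(0)$ the trajectory lies, at almost every time, at a point where $G$ is differentiable and $\ip{\nabla G}{Y}\geq\kappa$. Along such a trajectory $G$ is a Lipschitz function of time, and integration gives the inequality. For the given trajectory it follows by continuous dependence on the starting point. For the last assertion apply this to each coordinate of the map and to its negative.
\end{proof}

We end the section with a perturbation which inserts a short edge into a convex set.

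\begin{Lem}\label{lem:Edge}
Let $S$ be nonempty, compact and convex, let $z\notin S$ and $b:=P_S(z)$, and let $u$ be a unit vector orthogonal to $z-b$. For each $\varepsilon>0$ there is a compact convex set $\wt S$, within Hausdorff distance $\varepsilon$ of $S$, such that $P_{\wt S}(x)=b+\ip{x-z}{u}u$ for all $x$ near $z$.
\end{Lem}
\begin{proof}
Put $n:=(z-b)/\|z-b\|$ and let $\wt S$ be the convex hull of $S-\varepsilon n$ and the segment $J:=[b-\varepsilon u,b+\varepsilon u]$. For $x$ near $z$ the point $\bar x:=b+\ip{x-z}{u}u$ lies in $J$, and $\ip{x-\bar x}{w-\bar x}=0$ for $w\in J$. For $w\in S-\varepsilon n$ this inner product is at most $-\varepsilon\|z-b\|$ when $x=z$. By compactness it is negative for all such $w$ when $x$ is near $z$. Now use \eqref{eq:Kolmogorov}.
\end{proof}

\section{Existence and nonexistence analysis}\label{sec:Existence}

\begin{proof}[Proof of Theorem \ref{thm:Existence}]
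By Lemma \ref{lem:Loops} we need to exclude ascending loops. In case (b) this follows from \eqref{eq:Monotone} and Lemma \ref{lem:Rose}. If $W=\{x\,|\,\ip xe>c\}$ misses $\Omega_1$, then $\ip{T(x)}{e}\leq c$, and so $\ip{F}{e}>0$ on $W$.

In case (a) place the origin on $\ell$, so that $F$ commutes with $O(\ell)$ on $W$. Fix a unit vector $e\perp\ell$ and let $E:=\ell+\R e$. For $x\in W$ choose $R_x\in O(\ell)$ such that $\bar x:=R_xx$ lies in $\ell+[0,\infty)e$. The reflection through $E$ fixes $\bar x$, so $F(\bar x)\in E$. Let $R$ be the reflection through $e^\perp$. If $\bar x\in\ell$, then $R$ fixes $\bar x$, so $\ip{F(\bar x)}{e}=0$. Otherwise
\[
0\leq\ip{F(\bar x)-F(R\bar x)}{\bar x-R\bar x}=4\ip{F(\bar x)}{e}\ip{\bar x}{e}.
\]
Thus $\ip{F(\bar x)}{e}\geq0$ in both cases. For $y\in W$ the points $R_xy$ and $\bar y$ have the same component along $\ell$, and $\ip{R_xy}{e}\leq\dist(y,\ell)=\ip{\bar y}{e}$. Therefore
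\[
\ip{F(x)}{y-x}=\ip{F(\bar x)}{R_xy-\bar x}\leq\ip{F(\bar x)}{\bar y-\bar x}.
\]
An ascending loop $(x^j)$ would thus give points $\bar x^j$ and vectors $F(\bar x^j)$ in $E$ which contradict Lemma \ref{lem:Rose}. Finally, the projection onto an $\ell$-symmetric closed convex set is $\ell$-symmetric, and hence so is a composition of such projections.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Typical}]
The point $P_S(x)$ depends continuously on $(S,x)$, and an ascending loop involves finitely many strict inequalities. Hence, for a fixed open set $W$, the tuples which have an ascending loop in $W$ form an open subset of $\mathcal K$. In view of Lemma \ref{lem:Loops} it remains to deal with density.

\smallskip\noindent\textbf{Case 1: $d\geq3$.}
For an open ball $W$ let $\mathcal G_W$ be the set of tuples for which $W$ meets $\Omega_m$ or contains an ascending loop. This set is open, and we show that it is dense. Intersecting the sets $\mathcal G_W$ over all balls with rational center and radius then gives (b), and hence (a).

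Consider a tuple with $W\cap\Omega_m=\emptyset$ and a point $x\in W$. Put $b^{m+1}:=x$ and $b^i:=P_i(b^{i+1})$, and let $n^i$ be the unit vector in the direction of $b^{i+1}-b^i\neq0$. Moving $x$ slightly along $n^m$ does not change $T(x)$, so we may assume that $\ip{F(x)}{n^m}\neq0$.

There are unit vectors $u^i\perp n^i$ such that $c:=\prod_{i<m}\ip{u^i}{u^{i+1}}\neq0$ and $F(x),u^1,u^m$ are linearly independent. Indeed, before normalization these are finitely many conditions, each saying that some polynomial on $\prod_i(n^i)^\perp$ does not vanish. So it suffices to satisfy each of them separately. The hyperplanes $(n^i)^\perp$ and $(n^{i+1})^\perp$ share a nonzero vector since $d\geq3$. For the independence, choose $u^1$ not parallel to $F(x)$. The plane $\spn\{F(x),u^1\}$ cannot contain $(n^m)^\perp$, since it would then be equal to it, whereas $F(x)\notin(n^m)^\perp$. So $u^m$ can be chosen outside this plane.

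Apply Lemma \ref{lem:Edge} to each $\Omega_i$, with $z:=b^{i+1}$, $u:=u^i$ and a small $\varepsilon$. The new composition $\wt T$ is affine near $x$, with $\wt T(x)=T(x)$ and $\ip{\wt T'(x)\xi}{\eta}=c\ip{u^m}{\xi}\ip{u^1}{\eta}$. By the independence, this form is not symmetric on $F(x)^\perp$. Lemma \ref{lem:Frobenius}(b) shows that the new tuple belongs to $\mathcal G_W$.

\smallskip\noindent\textbf{Case 2: $d=2$.}
By approximation we may assume that $\Omega_m$ is a convex polygon with nonempty interior. Put $S:=P_1\circ\cdots\circ P_{m-1}$, $n(\theta):=(\cos\theta,\sin\theta)$ and $\tau:=dn/d\theta$. For all but finitely many $\theta\in[0,2\pi]$ there is a unique vertex $b(\theta)$ of $\Omega_m$ with outer normal $n(\theta)$. Define
\[
I:=\int_0^{2\pi}\ip{S(b(\theta))}{\tau(\theta)}\,d\theta .
\]

We first show that there is an ascending loop if $I\neq0$. By dominated convergence, $I_t:=\int_0^{2\pi}\ip{T(tn)}{\tau}\,d\theta$ tends to $I$ as $t\to\infty$. Define a $2\pi$-periodic $C^1$ function $w$ by $w(0)=0$ and $w'=\ip{T(tn)}{\tau}-I_t/(2\pi)$. Both $w$ and $w'$ are bounded uniformly in $t$. Consider the closed curve $x:=(t+w)n$. Adding the inequality \eqref{eq:Kolmogorov} at $\lambda z$ to $\lambda$ times the one at $z$ gives
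\[
\|P_m(\lambda z)-P_m(z)\|\leq|\lambda-1|\,\|P_m(z)\|\quad\text{for }\lambda>0.
\]
Hence $T(x)=T(tn)+O(1/t)$ uniformly in $\theta$, and
\[
\ip{F(x)}{x'}=(t+w)\big(w'-\ip{T(x)}{\tau}\big)-w'\ip{T(x)}{n}=-\frac{tI_t}{2\pi}+O(1).
\]
For large $t$ this has a constant nonzero sign. So a fine polygon inscribed in the curve, suitably oriented, is an ascending loop.

It remains to obtain $I\neq0$ by a small perturbation. Fix a vertex $b^m$ of $\Omega_m$, and define $b^i$ and $n^i$ for $i<m$ as in Case 1. For $i=m-2,\ldots,1$ in turn, rotate $\Omega_i$ slightly about $b^{i+1}$, if necessary, so that $\ip{n^i}{n^{i+1}}\neq0$. Then apply Lemma \ref{lem:Edge} to $\Omega_1,\ldots,\Omega_{m-1}$. Now $S$ is affine near $b^m$, and its linear part $M$ has rank one. Put $\sigma(\theta):=\ip{M\tau(\theta)}{n(\theta)}$.

Let $[\theta_1,\theta_2]$ be the interval of outer normal angles at $b^m$. Given $\theta\in(\theta_1,\theta_2)$ and a small $\varepsilon>0$, cut off this vertex, replacing it by
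\[
b^-:=b^m-\varepsilon\sin(\theta_2-\theta)\tau(\theta_1),\qquad b^+:=b^m+\varepsilon\sin(\theta-\theta_1)\tau(\theta_2).
\]
Then $b^+-b^-=\varepsilon\sin(\theta_2-\theta_1)\tau(\theta)$, and $I$ changes by
\begin{multline*}
\ip{M(b^--b^m)}{n(\theta)-n(\theta_1)}+\ip{M(b^+-b^m)}{n(\theta_2)-n(\theta)}\\
=\varepsilon\big[\sin(\theta_2-\theta)\sigma(\theta_1)+\sin(\theta-\theta_1)\sigma(\theta_2)-\sin(\theta_2-\theta_1)\sigma(\theta)\big].
\end{multline*}
Suppose that the bracket vanishes on $(\theta_1,\theta_2)$. By analyticity it vanishes on $\R$, and so $\sigma(\theta+\pi)=-\sigma(\theta)$. But $\sigma$ is $\pi$-periodic, so $\sigma\equiv0$. Then $M$ is a multiple of the identity, which is impossible for a map of rank one. Hence some arbitrarily small cut changes $I$, and $I\neq0$ either before or after this cut.
\end{proof}

\section{Rigidity analysis for two satellites}\label{sec:Rigidity}
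In this section the assumptions of Theorem \ref{thm:Main} are in force and the origin lies on $\ell$. Theorems \ref{thm:Main} and \ref{thm:Global} are proved at the end of the section, after four lemmas.

Let $\Sigma:=\{y\in X\,|\,\dist(y,\Omega_2)=1\}$. We use the following Lipschitz functions of $y\in\Sigma$:
\begin{gather*}
b:=P_2(y),\qquad n:=y-b,\qquad a:=P_1(b),\qquad g:=b-a,\\
f:=\tfrac12\|g\|^2,\qquad h:=\ip gn,\qquad p:=g-hn.
\end{gather*}
The gradient of $\dist(\cdot,\Omega_2)$ is locally Lipschitz outside $\Omega_2$ and equals $n$ on $\Sigma$. Hence $\Sigma$ is a $C^{1,1}$ hypersurface with tangent spaces $n^\perp$, and $p$ is a Lipschitz tangent vector field on it. Being the boundary of a compact convex body, $\Sigma$ is homeomorphic to a sphere. The vector $g$ is never zero, and it is an outer normal to $\Omega_1$ at $a$. The map
\[
\Gamma(y,t):=b(y)+tn(y)
\]
is a locally bi-Lipschitz bijection from $\Sigma\times(0,\infty)$ onto $X\setminus\Omega_2$. It satisfies $P_2(\Gamma(y,t))=b(y)$ and $T(\Gamma(y,t))=a(y)$, and $D_\rho=\Gamma(\{h<0\}\times(\rho,\infty))$.

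We call $y\in\Sigma$ \emph{regular} if $a$ and $b$, as maps on $\Sigma$, are differentiable at $y$. Almost every point is regular. At such a point the differentials $a'$, $b'$ and $n'=\Id-b'$ are linear maps from $n^\perp$ to $X$, and we define $q\in n^\perp$ by
\[
\ip q\xi=\ip{a'\xi}{n}\quad\text{for all }\xi\in n^\perp .
\]
Gradients are taken along $\Sigma$.

\begin{Lem}\label{lem:Basic}
\begin{enumerate}[(a)]
\item At a regular point, $b'$ and $n'$ are symmetric maps of $n^\perp$ into itself, the form $\ip{a'\xi}{b'\eta}$ is symmetric, and $\ip{a'\xi}{g}=0$ for all $\xi\in n^\perp$. Moreover,
\begin{equation}\label{eq:Gradients}
\nabla f=b'p,\qquad\nabla h=n'p-q.
\end{equation}
\item There is exactly one $y^*\in\Sigma$ at which $p=0$ and $h<0$. It lies on $\ell$, and $b(y^*)=b^*$.
\end{enumerate}
\end{Lem}
\begin{proof}
(a) Since $\|n\|=1$, the maps $n'$ and $b'$ take values in $n^\perp$. Given a closed polygon $(\xi^j)$ in $n^\perp$, choose points $y^j=y+\varepsilon\xi^j+o(\varepsilon)$ in $\Sigma$. By \eqref{eq:Cyclic},
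\[
\sum\nolimits_j\ip{b(y^j)-b(y)}{y^{j+1}-y^j}\leq0,\qquad\sum\nolimits_j\ip{a(y^j)-a(y)}{b(y^{j+1})-b(y^j)}\leq0.
\]
Divide by $\varepsilon^2$, let $\varepsilon\to0$ and use Lemma \ref{lem:Frobenius}(a) to obtain the symmetries. By \eqref{eq:Kolmogorov} the function $\ip{g(y)}{a(\cdot)}$ has a maximum at $y$, so $\ip{a'\xi}{g}=0$. Consequently $\ip{\nabla f}{\xi}=\ip{g}{b'\xi}=\ip{b'p}{\xi}$, and $\ip{\nabla h}{\xi}=\ip{b'\xi-a'\xi}{n}+\ip{g}{n'\xi}=\ip{n'p-q}{\xi}$.

(b) If $p=0$ and $h<0$, then $a=b+|h|n$, so $P_2(a)=b$. Thus $(a,b)$ is the BAP and $y=b^*+(a^*-b^*)/\|a^*-b^*\|$. Conversely, this point has the stated properties.
\end{proof}

We call an open set $U\subseteq\Sigma$ \emph{admissible} if there is a pivot functional on $\Gamma(U\times(\rho,\infty))$ for some $\rho\geq0$, and we write $U_0:=\{y\in U\,|\,p(y)\neq0\}$. Along a normal ray of $\Omega_2$ the integrability condition is polynomial in $t$. It therefore splits into several conditions on $\Sigma$.

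\begin{Lem}\label{lem:Split}
Let $U$ be admissible. At every regular point of $U$,
\begin{equation}\label{eq:ap}
a'p=-hq+\ip qp\,n,
\end{equation}
and if $q\neq0$, then $p$ and $b'p$ are multiples of $q$. Moreover, each point of $U$ has a neighborhood on which $p=\nabla u$ for some $C^1$ function $u$.
\end{Lem}
\begin{proof}
Let $y\in U$ be regular, let $t>\max\{\rho,-h\}$, and put $x:=\Gamma(y,t)$ and $L_t:=b'+tn'$. The map $\Gamma$ is differentiable at $(y,t)$, with differential $(\xi,s)\mapsto L_t\xi+sn$. Since $\Gamma$ is locally bi-Lipschitz, this differential is invertible and $\Gamma^{-1}$ is differentiable at $x$. Hence $T$ is differentiable at $x$, and $T'(x)(L_t\xi+sn)=a'\xi$.

We have $F(x)=p+(h+t)n\neq0$. For $\xi\in n^\perp$ the vector $\hat\xi:=L_t\xi-(h+t)^{-1}\ip{L_tp}{\xi}n$ is orthogonal to $F(x)$. By Lemmas \ref{lem:Loops} and \ref{lem:Frobenius}(b), the expression
\[
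(h+t)\ip{T'(x)\hat\xi}{\hat\eta}=(h+t)\ip{a'\xi}{b'\eta+tn'\eta}-\ip q\xi\ip{L_tp}{\eta}
\]
is symmetric in $\xi,\eta\in n^\perp$. The right-hand side is a polynomial in $t$, so it is symmetric for all real $t$. Its coefficient of $t^2$ shows that $\ip{a'\xi}{n'\eta}$ is symmetric. By Lemma \ref{lem:Basic}(a) the whole first term is then symmetric, and so is $\ip{a'\xi}{\eta}$, because $b'+n'=\Id$. Therefore $\ip q\xi\ip{L_tp}{\eta}$ is symmetric for all $t$. If $q\neq0$, this means that $L_tp$ is a multiple of $q$. In particular this holds for $L_1p=p$ and $L_0p=b'p$.

For $\xi\in n^\perp$ we now have $\ip{a'p}{\xi}=\ip{a'\xi}{g-hn}=-h\ip q\xi$. Also $\ip{a'p}{n}=\ip qp$. This proves \eqref{eq:ap}.

Finally, let $y(z)$ be a $C^{1,1}$ graph parametrization of a part of $U$ over a ball. The functions $c_i:=\ip{g}{\partial_iy}$ are Lipschitz, and
\[
\partial_jc_i=\ip{(b'-a')\partial_jy}{\partial_iy}+\ip{g}{\partial_j\partial_iy}
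\]
is symmetric in $i,j$ a.e. By the Poincar\'e lemma, applied to mollifications, locally $c_i=\partial_iu$ for a $C^1$ function $u$. This means that $\nabla u=p$.
\end{proof}

The next lemma is the main step. Lemma \ref{lem:Split} says nothing about $b'p$ on the set where $q=0$, which may have positive measure. The smoothness of $\Omega_1$ is used to handle this set.

\begin{Lem}\label{lem:Planar}
Let $U$ be admissible. Then $q$ and $b'p$ are multiples of $p$ a.e.\ in $U_0$. The affine plane
\[
E(y):=y+\spn\{n(y),p(y)\}
\]
is constant along every trajectory of $p$ in $U_0$.
\end{Lem}
\begin{proof}
The assertion about $q$ follows from Lemma \ref{lem:Split}. Almost everywhere on $U_0\cap\{h=0\}$ we have $\nabla h=0$. There \eqref{eq:Gradients} gives $b'p=p-n'p=p-q$, which is a multiple of $p$.

Now consider a point of $U_0$ at which $h\neq0$, and let $u$ be as in Lemma \ref{lem:Split}. Since $\nabla u=p\neq0$, this point has a neighborhood in $U_0\cap\{h\neq0\}$ with $C^1$ coordinates $(u,z)\in J\times Z$, where $J$ is an open interval and $Z$ is an open ball in $\R^{d-2}$. At a point where a function is differentiable, its gradient is a multiple of $p$ if and only if its $z$-derivatives vanish. By \eqref{eq:Gradients} the locally Lipschitz function $u-f-h$ has gradient $q$ a.e. Hence it equals $V(u)$ for a locally Lipschitz function $V$, and $q=V'(u)p$ a.e.

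Let $J_1$ be the open set of all $s\in J$ for which $f(s,\cdot)$ is not constant. We show that it is empty. Where $q\neq0$, the gradient $\nabla f=b'p$ is a multiple of $p$ by Lemma \ref{lem:Split}. By Fubini's theorem, for a.e.\ $s$ with $V'(s)\neq0$ the function $f(s,\cdot)$ therefore has zero gradient a.e., and so it is constant. Thus $V'=0$ a.e.\ on $J_1$, and $q=0$ a.e.\ on the open set $N:=J_1\times Z$.

By \eqref{eq:ap} and Lemma \ref{lem:Flow}, $a$ is constant along each trajectory of $p$ in $N$. Since $\Omega_1$ is smooth, its outer unit normal $g/\|g\|$ at $a$ is constant along this trajectory too. So $b=a+g$ moves on a line with direction $g$. Hence, at each regular point of $N$, the vector $b'p$ is a multiple of $g$. But $b'p\perp n$, while $\ip gn=h\neq0$. Thus $\nabla f=b'p=0$ a.e.\ on $N$, and $f$ is locally constant on $N$. By the definition of $J_1$ this forces $J_1=\emptyset$. So $f$ depends only on $u$, and $b'p=\nabla f$ is a multiple of $p$. This proves the first assertion.

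Let a dot denote the derivative in the direction $p$. By the first assertion and \eqref{eq:ap}, a.e.\ in $U_0$ the vectors
\[
\dot n=p-b'p,\qquad\dot g=b'p-a'p,\qquad\dot p=\dot g-\dot hn-h\dot n
\]
lie in $\spn\{n,p\}$. So the orthonormal pair $e_1:=n$, $e_2:=p/\|p\|$ satisfies $\dot e_1=\omega e_2$ and $\dot e_2=-\omega e_1$ for some scalar $\omega$. Hence the projection matrix $\Pi:=e_1e_1^{\top}+e_2e_2^{\top}$ satisfies $\dot\Pi=0$ a.e. The derivative of $y-\Pi y$ is then $p-\Pi p=0$ a.e. By Lemma \ref{lem:Flow}, both $\Pi$ and $y-\Pi y$ are constant along trajectories, and they determine $E(y)$.
\end{proof}

\begin{Lem}\label{lem:Symmetry}
Let $U$ be either $\{h<0\}$ or $\Sigma$. Suppose that $U$ is admissible, that $U\setminus U_0$ is finite, and that $\ell\subseteq E(y)$ for all $y\in U_0$. Then $U$ is $\ell$-symmetric, and $a$, $b$ and $n$ are $\ell$-symmetric on $U$.
\end{Lem}
\begin{proof}
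For $y\in U_0$ the plane $E(y)$ is a linear subspace which contains $\ell$, $y$, $n$ and $p$. Let $K$ be skew-symmetric and vanish on $\ell$. The skew form $\ip{K\cdot}{\cdot}$ vanishes on every two-dimensional subspace containing $\ell$. Hence $Ky$ is orthogonal to $n$ and $p$ for $y\in U_0$, and by continuity for $y\in U$. In particular, $y\mapsto Ky$ is a tangent vector field on $U$.

By \eqref{eq:Gradients} and Lemma \ref{lem:Planar}, $\nabla f$ and $\nabla h$ are multiples of $p$ a.e.\ in $U$. By Lemma \ref{lem:Flow}, $f$ and $h$ are constant along the trajectories of $y\mapsto Ky$ in $U$. A level set of $h$ which meets $U$ is a compact subset of $U$, so these trajectories exist for all times. They are the curves $\tau\mapsto\exp(\tau K)y$. Thus $U$, $f$, $h$ and $\|p\|^2=2f-h^2$ are invariant under every rotation $R$ about $\ell$.

It follows that $Rn(y)=\pm n(Ry)$. For $y\in U_0\setminus\ell$ the plane $E(y)$ is spanned by $\ell$ and $y$, so $E(Ry)=RE(y)$, and therefore $Rp(y)=\pm p(Ry)$. Both signs are $+$, by continuity and the connectedness of the rotation group. Since $y,n(y),p(y)\in E(y)$, and since every $R\in O(\ell)$ agrees on $E(y)$ with a rotation, these identities hold for all $R\in O(\ell)$. The group $O(\ell)$ has the same orbits as the rotation group, so it leaves $U$ and $h$ invariant. The identities extend by continuity from $U_0\setminus\ell$ to $U$. Finally, $b=y-n$ and $a=b-p-hn$.
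\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
The implication (i)$\Rightarrow$(ii) is trivial, and (iii)$\Rightarrow$(i) follows from Theorem \ref{thm:Existence}(a). Assume (ii). Then $U:=\{h<0\}$ is admissible, and $U\setminus U_0=\{y^*\}$. We show that each trajectory of $p$ through a point of $U_0$, followed backward, stays in $U_0$ and accumulates at $y^*$.

Put $r:=\|g\|$, and let a dot again denote the derivative in the direction $p$. At a.e.\ point of $U_0$ we have $b'p=\lambda p$ by Lemma \ref{lem:Planar}, and $0\leq\lambda\leq1$ by \eqref{eq:Firm}. By \eqref{eq:Gradients},
\[
\dot r=\lambda\|p\|^2/r,\qquad\dot h=(1-\lambda)\|p\|^2-\ip qp.
\]
Let $w$ be the component of $p$ orthogonal to $g$. Since $\ip pg=\|p\|^2$, we have $\|w\|^2=\|p\|^2h^2/r^2$. Since $a'p\perp g$, inequality \eqref{eq:Firm} for $P_1$ gives $\|a'p\|^2\leq\ip{a'p}{b'p}=\lambda\ip{a'p}{w}$, and so $\|a'p\|\leq\lambda\|w\|$. Using \eqref{eq:ap} we obtain
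\[
-h\ip qp=\ip{a'p}{p}=\ip{a'p}{w}\leq\lambda\|w\|^2=h^2\dot r/r.
\]
As $h<0$, this says that $\ip qp\leq-h\dot r/r$. Hence the function $c:=h/r$ satisfies
\begin{equation}\label{eq:Lyapunov}
\dot c\geq(1-\lambda)\|p\|^2/r\geq0,\qquad\dot c+\dot r\geq\|p\|^2/r\qquad\text{a.e.\ in }U_0.
\end{equation}

Let $y(\tau)$, $\tau\leq0$, be a trajectory of $p$ with $y(0)\in U_0$. By uniqueness of trajectories it contains no zero of $p$. By \eqref{eq:Lyapunov} and Lemma \ref{lem:Flow}, $c(y(\tau))\leq c(y(0))<0$ as long as the trajectory stays in $U$, so it never leaves $U_0$. Since $c+r$ and $r$ are bounded, the second inequality in \eqref{eq:Lyapunov} gives $\int_{-\infty}^0\|p(y(\tau))\|^2d\tau<\infty$. So the trajectory accumulates at a point where $p=0$ and $h<0$. By Lemma \ref{lem:Basic}(b) this point is $y^*$.

By Lemma \ref{lem:Planar} the plane $E(y(0))$ contains $y(\tau)$ and $b(y(\tau))=y(\tau)-n(y(\tau))$ for all $\tau\leq0$. It therefore contains the distinct points $y^*$ and $b^*$, and hence the line $\ell$. Thus Lemma \ref{lem:Symmetry} applies. Since $D=\Gamma(U\times(0,\infty))$, $P_2(\Gamma(y,t))=b(y)$ and $T(\Gamma(y,t))=a(y)$, we obtain (iii).
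\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Global}]
(a) Sufficiency follows from Theorem \ref{thm:Existence}(a). Suppose that there is a pivot functional on $X$. By Theorem \ref{thm:Main}, $P_2(D)\subseteq\partial\Omega_2$ and $T(D)\subseteq\partial\Omega_1$ are $\ell$-symmetric. Since the unit normal of $\Omega_2$ is continuous, $P_2(D)$ is a neighborhood of $b^*$ in $\partial\Omega_2$.

Also, $T(D)$ is a neighborhood of $a^*$ in $\partial\Omega_1$. Indeed, the outer normal ray of $\Omega_1$ at $a^*$ is the inner normal of $\Omega_2$ at $b^*$, so it meets the interior of $\Omega_2$. The same holds for the outer normal ray at each nearby point $z\in\partial\Omega_1$. At the first point of $\Omega_2$ on such a ray, the direction of the ray has a negative inner product with the outer normal of $\Omega_2$. So $z\in T(D)$.

Let $K$ be skew-symmetric and vanish on $\ell$, and let $\nu_i$ be the outer unit normal of $\Omega_i$. The real-analytic function $z\mapsto\ip{Kz}{\nu_i(z)}$ vanishes on a nonempty open subset of the connected hypersurface $\partial\Omega_i$, so it vanishes identically. Hence $\partial\Omega_i$ is invariant under all rotations about $\ell$, and $\Omega_i$ is $\ell$-symmetric, $i=1,2$.

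(b) Suppose that $\Omega_2$ and $P_1(\Omega_2)$ are $\ell$-symmetric. For $z\in\Omega_2$ the point $P_1(z)$ is the unique nearest point to $z$ in $P_1(\Omega_2)$. So $P_1$ is $\ell$-symmetric on $\Omega_2$, the map $T$ is $\ell$-symmetric on $X$, and Theorem \ref{thm:Existence}(a) applies.

Conversely, suppose that there is a pivot functional on $X$, so that $\Sigma$ is admissible. We first show that $p$ has at most one zero other than $y^*$. Let $y,\wt y\in\Sigma$, with values $b,n,g$ and $\wt b,\wt n,\wt g$. Strong convexity gives $\|b-\wt b\|^2\leq2\mu\ip{n}{b-\wt b}$ and $\|b-\wt b\|^2\leq2\mu\ip{\wt n}{\wt b-b}$. Adding these, we get $\|b-\wt b\|\leq\mu\|n-\wt n\|$. If $y$ and $\wt y$ are zeros of $p$ other than $y^*$, then $n=g/\|g\|$ and $\wt n=\wt g/\|\wt g\|$. With $\delta:=\dist(\Omega_1,\Omega_2)$, the points $\delta n$ and $\delta\wt n$ are the projections of $g$ and $\wt g$ onto $B[0,\delta]$. Hence
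\[
\delta\|n-\wt n\|\leq\|g-\wt g\|\leq\|b-\wt b\|\leq\mu\|n-\wt n\|.
\]
Since $\mu<\delta$, we get $n=\wt n$ and $b=\wt b$, that is, $y=\wt y$.

As $d\geq3$, the hypersurface $\Sigma$ is simply connected. So the local functions of Lemma \ref{lem:Split} yield a $C^1$ function $u$ on $\Sigma$ with $\nabla u=p$. Along a nonconstant trajectory of $p$ the bounded function $u$ increases strictly, with derivative $\|p\|^2$. Hence the trajectory accumulates at a zero of $p$ in each of the two time directions. These two zeros are distinct, because $u$ takes different values at them, so one of them is $y^*$. As in the previous proof, the plane of the trajectory contains $\ell$. By Lemma \ref{lem:Symmetry} with $U=\Sigma$, the sets $b(\Sigma)=\partial\Omega_2$ and $a(\Sigma)=P_1(\partial\Omega_2)$ are $\ell$-symmetric. Finally, $\Omega_2$ is the convex hull of its boundary, and $P_1(\Omega_2)=P_1(\partial\Omega_2)$ because every outer normal ray of $\Omega_1$ which meets $\Omega_2$ also meets $\partial\Omega_2$.
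\end{proof}

\begin{remark}
Our results do not characterize the satellites which admit a pivot functional on $X$ when $m\geq3$ or when $d=2$. In those cases Theorems \ref{thm:Existence} and \ref{thm:Typical} show only that such tuples exist and form a closed and nowhere dense subset of $\mathcal K$. For $m=2$ and $d\geq3$, outside the two cases of Theorem \ref{thm:Global}, we have not determined the possible shapes of the side of $\Omega_2$ which faces away from $\Omega_1$.
\end{remark}

\end{document}
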